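# Projection Expansion Costs No Data: Exact Recovery by the Grothendieck Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

An angular layer stores a direction in $\mathbb R^p$ as $N=\nu p$ random sign bits and is trained by the Grothendieck gradient method (GGM). Raising the expansion ratio $\nu$ adds bits and shrinks the set of latent vectors that produce a given code. We ask how much more data GGM then needs to get every bit right, and show that, up to a constant factor, it needs none. In the planted one-layer model, for every $N\ge p$, unmodified GGM with a constant stepsize and a random start reaches the planted code from $O(p)$ samples and stops there, within $O(p+\log\nu)$ iterations. The inputs may be any fixed, well-conditioned and sufficiently dispersed set. The order $p$ is necessary under every stepsize rule, and for polynomially large $\nu$ it is necessary for every algorithm. The proof identifies GGM with a perceptron whose updates are misaligned by far more than its margin, and controls the accumulated misalignment with a maximal inequality.

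## 1 Introduction

Low-bit networks are trained with surrogate gradients, because their losses are piecewise constant. Such training need not settle, even when a perfect discrete solution exists: an update that corrects one bit can corrupt another.

Ahmed et al. [1] recently proposed a surrogate based on Grothendieck's identity. For unit vectors $u,v$ and a standard Gaussian vector $g$, this identity reads

$$\mathbb E[\operatorname{sign}(g^\top u)\operatorname{sign}(g^\top v)]=\tfrac2\pi\arcsin(u^\top v).\tag{1}$$

Their *angular layer* averages $N$ such sign products in the forward pass, and their *Grothendieck gradient method* differentiates the arcsine in the backward pass. The number of bits $N=\nu p$ is thus separate from the number of trainable parameters $p$. They find that accuracy improves with $\nu$, and they measure its cost in memory, time and energy.

We ask about its cost in data. **As $\nu$ grows, how many samples does GGM need in order to stop with all $N$ bits correct?**

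The theory in [1] does not show that GGM stops, for any sample size. It proves that a G-gradient of order $1/(nN)$ at a fixed unit vector certifies recovery, provided that $N/\log N\lesssim n<p$. This range is empty once $\nu\gg\log p$. Its convergence theorem concerns a smoothed iteration, and at fixed smoothing its gradient bound has a floor of order $\sqrt{p/N}$.

We show that the answer is $\Theta(p)$ for all $\nu\ge1$, with no logarithmic factor. The result concerns the last iterate of GGM itself, without smoothing, averaging or post-processing. The threshold differs from $N/\log N$ in both directions. For large $\nu$, far fewer samples suffice. For fixed $\nu$, order $N/\log N$ samples leave every iterate with almost half of its bits wrong.

The closest finite-sample guarantee that we know concerns straight-through training of a different planted binary model. It uses order $p^2$ samples for an averaged iterate and $p^4$ for the iterates themselves [2]. Appendix A reviews further work.

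**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_w=I-ww^\top/\|w\|^2$. Signs act entrywise, with $\operatorname{sign}(0)=1$. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero.

## 2 Core Idea and Theory

**Planted Model Formulation.** Let $\mathcal G\in\mathbb R^{N\times p}$ have independent standard Gaussian rows $g_j$, where $N=\nu p\ge p$. Fix $x_1,\dots,x_n,w^\star\in\mathbb S^{p-1}$, and set

$$w_b^\star=\operatorname{sign}(\mathcal Gw^\star),\qquad y_i=\tfrac1N(w_b^\star)^\top\operatorname{sign}(\mathcal Gx_i).$$

GGM is the iteration $w_{t+1}=w_t-\eta\tilde\nabla\mathcal L(w_t)$, with the G-gradient [1, Eq. (3)]

$$\tilde\nabla\mathcal L(w)=-\frac{4}{\pi n\|w\|}\sum_{i=1}^n\Big(y_i-\tfrac1N\operatorname{sign}(\mathcal Gw)^\top\operatorname{sign}(\mathcal Gx_i)\Big)\frac{\Pi_wx_i}{\|\Pi_wx_i\|}.\tag{2}$$

A summand with $\Pi_wx_i=0$ is taken to be zero. The set of wrong bits is

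$$S(w)=\{j:\operatorname{sign}(g_j^\top w)\ne (w_b^\star)_j\}.$$

If it is empty, GGM stops, and the trained layer equals the planted layer on every input.

**Dispersed Data.** Let $\Sigma=\frac pn\sum_ix_ix_i^\top$, so that $\operatorname{Tr}\Sigma=p$. We call the data *$(K,\varepsilon)$-dispersed* if

$$K^{-1}I\preceq\Sigma\preceq KI,\qquad \frac pn\sum_{i=1}^n|x_i^\top z|^3\le\varepsilon\quad\text{for all }z\in\mathbb S^{p-1}.\tag{3}$$

This condition is deterministic and does not involve $N$. Linearly many samples can satisfy it.

**Proposition 2.1.** *There is a universal $C$ such that, for $\varepsilon\in(0,1)$, $p\ge C\varepsilon^{-2}$ and $n\ge Cp/\varepsilon$, independent uniform points $x_i\in\mathbb S^{p-1}$ are $(2,\varepsilon)$-dispersed with probability at least $1-3e^{-p}$.*

**GGM as a Misaligned Perceptron.** Put $h_j=(w_b^\star)_jg_j$. Recovery amounts to satisfying the inequalities $h_j^\top w>0$, whose orientations the learner does not know. Define

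$$\phi(s)=\sqrt{\pi/2}\,\operatorname{sign}(s)-s,\qquad d(g)=\frac pn\sum_{i=1}^n\phi(x_i^\top g)\,x_i.$$

**Proposition 2.2.** *Assume (3), and let $c_0=\frac8\pi\sqrt{2/\pi}$. Almost surely, for all $w\ne0$,*

$$-\tilde\nabla\mathcal L(w)=\frac{c_0\,\Pi_wV(w)}{pN\|w\|},\qquad V(w)=\sum_{j\in S(w)}\big(\Sigma h_j+d(h_j)\big)+R(w),$$

*where $\|R(w)\|\le5\varepsilon|S(w)|$.*

Each violated inequality therefore contributes a preconditioned perceptron update $\Sigma h_j$, together with an error $d(h_j)$ that is the same every time it is violated.

### 2.1 Finite Termination and Sample Complexity of GGM

**Convergence of GGM.** Write $\langle u,v\rangle_*=u^\top\Sigma^{-1}v$, and let $\|\cdot\|_*$ be the associated norm.

**Theorem 2.1.** *For every $K\ge1$ there are $\alpha_0,C>0$, and for every $\alpha\in(0,\alpha_0]$ there are $\varepsilon,C'>0$, such that the following holds. Let the data be $(K,\varepsilon)$-dispersed, let $N\ge p$, and fix unit vectors $w_0,w^\star$ with $\langle w_0,w^\star\rangle_*\ge-\varepsilon$. With probability at least $1-C'e^{-\sqrt p}$ over $\mathcal G$, GGM with stepsize $\eta=\alpha p$ satisfies*

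$$\operatorname{sign}(\mathcal Gw_t)=w_b^\star\quad\text{and}\quad w_{t+1}=w_t\qquad\text{for all }t\ge \frac C\alpha\,(p+\log\nu).$$

*On the same event, this holds from every unit starting point $w$ with $\langle w,w^\star\rangle_*\ge\frac12\|w\|_*\|w^\star\|_*$.*

A uniformly random $w_0$ meets the hypothesis with probability at least $1-e^{-\varepsilon^2p/(2K^2)}$. The last assertion also shows that every G-stationary point in a cone of constant aperture encodes $w_b^\star$.

**Optimality of the Sample Size.** By (2), all iterates lie in $U=\operatorname{span}(w_0,x_1,\dots,x_n)$. This remains true with adaptive scalar stepsizes, minibatches, momentum or weight decay.

**Theorem 2.2.** *Fix any data and any $w_0$, and draw $w^\star$ uniformly from $\mathbb S^{p-1}$, independently of $\mathcal G$. There are universal $c,C>0$ such that:*

1. *For every $\ell\ge n+1$, with probability at least $1-2e^{-\ell}$, every nonzero $w\in U$ has $|S(w)|\ge(\frac12-C\sqrt{\ell/p})N$.*
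2. *Any estimator based on $\mathcal G$, the data and the labels returns $w_b^\star$ with probability at most $(N+1)^n(C/\nu)^{p-1}+Ce^{-cp}$.*

Part 1 shows that GGM needs $\Omega(p)$ samples. Part 2 shows that when $\nu\ge p^a$ for a fixed $a>0$, so does every algorithm.

## 3 Anatomy of a GGM Run

This section describes the proof informally.

**The Obstacle.** When $n=O(p)$, the errors $d(h_j)$ have length of order $\sqrt p$. Late in training, the iterate is at distance about $1/\nu$ from a comparison point whose smallest margins are about $1/\nu$. In the usual perceptron calculation, one wrong bit gains about $1/\nu$, while its error may cost about $\sqrt p/\nu$. A step-by-step argument is therefore insufficient.

**Many Wrong Bits.** With $k$ wrong bits, the gains add up linearly and the errors add up like $\sqrt k$. A single step makes progress as long as $k$ exceeds a small multiple of $p$.

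**Few Wrong Bits.** We group the remaining steps into runs and count how often each bit is wrong. The net error of a run is controlled by the Euclidean norm of this count vector. If the counts are spread out, the errors again cancel. If they are concentrated, a maximal inequality shows that the frequently wrong bits were badly violated when the run began. Correcting them yields a gain quadratic in the same norm.

**Independence of $N$.** Only bits with small planted margins matter near the solution. Counting sets of bits by their total margin removes $N$ from every union bound.

## 4 Discussion

The sample complexity of a planted angular layer is set by its latent dimension, whatever the length of its code. Expansion requires no retuning of the stepsize and adds only $O(\log\nu)$ to the iteration bound. The forward quantization noise does not have to be averaged away by a large $N$, since it vanishes as the bits become correct. We do not know whether the term $p$ in the iteration bound is necessary. Appendix F lists the limitations of the result.

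# Appendix

## A A Review of Related Literature

The model, the algorithm and the recovery certificate are due to [1]. For straight-through training, Jeong, Xin and Yin [2] give the planted recovery bounds quoted above, for a two-layer network with Gaussian inputs. Eamaz [3] proves that wide networks with real weights and rounded activations reach zero training loss, which concerns fitting a fixed sample. Ying [4] identifies a straight-through iteration with an exact perceptron iteration.

Our potential function comes from Novikoff's perceptron theorem [5]. That theorem and its extension [6] use exact normals or subgradients. Mismatched update directions have been studied for linear equations [7]. In one-bit compressed sensing, binary iterative hard thresholding has near-optimal approximation guarantees [8, 9], and our treatment of steps with many wrong bits resembles those analyses. There the $N$ bits are observed. Here they are the unknowns, and only $n$ signed sums of them are observed.

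Several tools are borrowed. The Gaussian Brascamp–Lieb inequality [10] is used for another purpose in [1]. Subgaussianity of correlated signs is known; see [11], which credits Barber and Kolar. Decoupling on sparse supports follows [12], and Lemma D.4 is a localization bound of the kind in [13]. Bounding margins by Gordon's comparison is standard. Lemma D.6 adapts the dyadic method of Rademacher–Menshov and Christ–Kiselev [15].

We use Gaussian and spherical concentration, nets, and basic subgaussian estimates as in [16]. We also use the VC inequality: for $m$ independent samples and a class of VC dimension at most $\ell$, all empirical frequencies are within $C\sqrt{(\ell+\tau)/m}$ of their means with probability at least $1-e^{-\tau}$.

## B Proof of Proposition 2.1

The vectors $\sqrt p\,x_i$ are isotropic and $C$-subgaussian. Hence $\|\Sigma-I\|\le C\sqrt{p/n}\le\frac12$ with probability at least $1-2e^{-p}$ [16, Theorem 4.6.1].

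Let $X$ have rows $x_i$, obtained by normalizing the rows of a Gaussian matrix $\Gamma$. Then $\mathbb E[\Gamma\mid X]=aX$ with $a\ge\sqrt p/2$. The norm $\|\Gamma\|_{2\to3}$ is 1-Lipschitz in $\Gamma$, and its mean is at most $C(\sqrt p+n^{1/3})$ by Chevet's inequality. Jensen's inequality and Gaussian concentration give

$$\mathbb E\exp\big(a\sqrt p\,\|X\|_{2\to3}\big)\le\exp\big(C\sqrt p(\sqrt p+n^{1/3})+p/2\big).$$

So $\|X\|_{2\to3}\le C(1+n^{1/3}p^{-1/2})$ with probability at least $1-e^{-p}$. In that case $\frac pn\|X\|_{2\to3}^3\le C(p/n+p^{-1/2})\le\varepsilon$. ∎

## C Proof of Proposition 2.2

Almost surely no $g_j^\top x_i$ vanishes, so the $i$-th residual in (2) is $\frac2N\sum_{j\in S(w)}\operatorname{sign}(h_j^\top x_i)$. Also,

$$\sqrt{\pi/2}\,\frac pn\sum_i\operatorname{sign}(h^\top x_i)\,x_i=\Sigma h+d(h).$$

The identity therefore holds with

$$R(w)=\sqrt{\frac\pi2}\,\frac pn\sum_{j\in S(w)}\sum_i\operatorname{sign}(h_j^\top x_i)\,b_i,\qquad b_i=\frac{\Pi_wx_i}{\|\Pi_wx_i\|}-\Pi_wx_i .$$

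Let $\rho_i=x_i^\top w/\|w\|$, and let $z\perp w$ be a unit vector. If $\rho_i^2\le\frac12$, then

$$|z^\top b_i|=|z^\top x_i|\big((1-\rho_i^2)^{-1/2}-1\big)\le|z^\top x_i|\rho_i^2.$$

Otherwise $|z^\top b_i|\le1\le2^{3/2}|\rho_i|^3$. Hölder's inequality and (3) give $\frac pn\sum_i|z^\top b_i|\le(1+2^{3/2})\varepsilon$. Since $R(w)\perp w$ and $\sqrt{\pi/2}\,(1+2^{3/2})<5$, the bound follows. ∎

## D Proof of Theorem 2.1

In this appendix, $c$ and $C$ depend only on $K$. We may assume that $p$ is large, since otherwise the probability bound is vacuous. Put

$$r=\frac pN,\qquad m_j=\min\{h_j^\top w^\star,1\},\qquad M(S)=N\sum_{j\in S}m_j,\qquad q(S)=\max\big\{p,\,8\sqrt{M(S)}\big\}.$$

Let $H$ and $D$ have rows $h_j$ and $d(h_j)$, and let $H_S,D_S$ be their restrictions to the rows in $S$. Let $u^\star=w^\star/\|w^\star\|_*$.

### D.1 Auxiliary Lemmas

**Lemma D.1.** *Let $\xi_i$ be jointly Gaussian standard variables with covariance at most $\Lambda I$. For bounded $\psi_i$, the sum $Y=\sum_i(\psi_i(\xi_i)-\mathbb E\psi_i(\xi_i))$ satisfies*

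$$\mathbb Ee^{\lambda Y}\le\exp\Big(\tfrac12\lambda^2\Lambda\sum_i\|\psi_i\|_\infty^2\Big),\qquad \mathbb EY^2\le\Lambda\sum_i\operatorname{Var}\psi_i(\xi_i).$$

*Proof.* Theorem 1 of [10] gives $\mathbb E\prod_if_i(\xi_i)\le\prod_i(\mathbb Ef_i(\xi_i)^\Lambda)^{1/\Lambda}$ for nonnegative measurable $f_i$. Take $f_i=\exp(\lambda(\psi_i-\mathbb E\psi_i))$. Hoeffding's lemma gives the first claim. Comparing terms of order $\lambda^2$ as $\lambda\to0$ gives the second. ∎

**Lemma D.2 (One row).** *Assume (3) with $\varepsilon\le1$, and let $g$ be standard Gaussian. Conditionally on any positive value of $\min\{|g^\top w^\star|,1\}$, the pair $(g,d(g))$ is symmetric, and for all unit $z$ and all $q\ge p$:*

1. *$z^\top g$ and $z^\top d(g)$ are $C$-subgaussian;*
2. *$\mathbb E(z^\top d(g))^2\le C\varepsilon$;*
3. *$\mathbb P(\|d(g)\|^2>C\varepsilon q)\le4e^{-c\varepsilon^3q}$ and $\mathbb P(|g^\top\Sigma g-p|>p/10)\le Ce^{-cp}$.*

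*Proof.* Symmetry holds because $d(-g)=-d(g)$ almost surely. Since $\mathbb P(|g^\top w^\star|\ge1)>\frac14$, it suffices to treat the unconditional law and the laws of $g^{(t)}=tw^\star+\Pi_{w^\star}g$ for $|t|\le1$.

Put $a_i=\frac pnz^\top x_i$, $\rho_i=x_i^\top w^\star$ and $I=\{i:\rho_i^2\le\frac12\}$. By (3),

$$\sum_ia_i^2\le\frac{Kp}n,\qquad\sum_i|a_i\rho_i|\le K,\qquad\sum_{i\notin I}|a_i|\le\frac pn|I^c|\le3\varepsilon.\tag{4}$$

The variables $x_i^\top g$ have covariance at most $Kn/p$ times the identity. For $i\in I$, write $x_i^\top g^{(t)}=\rho_it+\sqrt{1-\rho_i^2}\,\xi_i$. The $\xi_i$ are standard, with covariance at most $2Kn/p$ times the identity.

*Part 1.* We have $z^\top d(g)=\sqrt{\pi/2}\sum_ia_i\operatorname{sign}(x_i^\top g)-z^\top\Sigma g$. Apply Lemma D.1 and (4). For $g^{(t)}$, the signs with $i\in I$ have means at most $C|\rho_i|$ in absolute value. So (4) bounds both their total mean and the terms outside $I$.

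*Part 2.* By (1), $\mathbb E[\phi(x_i^\top g)\phi(x_l^\top g)]=\arcsin(x_i^\top x_l)-x_i^\top x_l$, which is at most $|x_i^\top x_l|^3$ in absolute value. Unconditionally, therefore,

$$\mathbb E(z^\top d(g))^2\le\sum_ia_i^2\sum_l|x_i^\top x_l|^3\le K\varepsilon.$$

By averaging, $\mathbb E(z^\top d(g^{(t')}))^2\le2K\varepsilon$ for some $|t'|\le1$. For any $|t|\le1$, write

$$z^\top\big(d(g^{(t)})-d(g^{(t')})\big)=\sum_ia_i\psi_i,\qquad\psi_i=\phi(x_i^\top g^{(t)})-\phi(x_i^\top g^{(t')}),$$

so that $|\psi_i|\le5$. For $i\in I$, $\psi_i$ is a function of $\xi_i$ that differs from a constant with probability at most $C|\rho_i|$. Hence $\operatorname{Var}\psi_i\le C|\rho_i|$. Also $|\mathbb E\psi_i|\le C|\rho_i|^3$, because

$$\mathbb E\phi(x_i^\top g^{(t)})=\int_0^{\rho_it/\sqrt{1-\rho_i^2}}e^{-s^2/2}\,ds-\rho_it.$$

Lemma D.1, (3), (4) and Hölder's inequality now give

$$\mathbb E\Big(\sum_ia_i\psi_i\Big)^2\le C\frac pn\sum_i(z^\top x_i)^2|\rho_i|+C\varepsilon^2\le C\varepsilon.$$

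*Part 3.* Define $\tilde d$ like $d$, with $\operatorname{sign}(s)$ replaced by $s/\varepsilon$ clipped to $[-1,1]$. Put

$$\omega(g)^2=2K\frac pn\sum_i\big(1-|x_i^\top g|/\varepsilon\big)_+^2 .$$

Since $\|\frac pn\sum_ib_ix_i\|\le\sqrt{Kp/n}\,\|b\|$ for all $b$, we have $\|d-\tilde d\|\le\omega$. The function $F=\|\tilde d\|+\omega$ is $(C/\varepsilon)$-Lipschitz, and $\|d\|\le F\le\|d\|+2\omega$.

Under each law considered, $\mathbb E\omega^2\le C\varepsilon p$, by the Gaussian density bound on $I$ and by (4) outside $I$. Part 2 gives $\mathbb E\|d\|^2\le C\varepsilon p$. Thus $\mathbb EF\le C\sqrt{\varepsilon p}$, and Gaussian concentration proves the first bound. For the second, $\|\Sigma^{1/2}g\|$ is $\sqrt K$-Lipschitz, with second moment within $K$ of $p$. ∎

**Lemma D.3 (All sets of rows).** *For every $\delta\in(0,1)$ there is $\varepsilon\in(0,\delta]$ such that, under (3), with probability at least $1-C_{K,\delta}\,e^{-\sqrt p}$, every $S\subseteq\{1,\dots,N\}$ satisfies:*

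1. *$|S|\le q(S)$;*
2. *$\|H_S\|\le C\sqrt{q(S)}$ and $\|D_S\|\le\delta\sqrt{q(S)}$;*
3. *if $M(S)\le2p^2$, then $|h_j^\top\Sigma h_j-p|\le p/10$ for $j\in S$, and*
$$\big\|\operatorname{off}\big(H_S(H_S\Sigma+D_S)^\top\big)\big\|\le Cp^{3/4}|S|^{1/4}.$$

*Proof.* **Counting.** Each $m_j$ stochastically dominates a uniform variable on $[0,1]$. Hence

$$\mathbb E\,\#\{S:|S|=k,\ M(S)\le q^2\}\le\binom Nk\frac{(q^2/N)^k}{k!}\le\frac{q^{2k}}{k!^2}\le\Big(\frac{eq}k\Big)^{2k}\le e^{4\sqrt{kq}}.\tag{5}$$

Summed over $k$, the expected count is at most $\sum_kq^{2k}/k!^2\le e^{2q}$. A set violating Part 1 has size $k>p$ and $M(S)<(k/8)^2$. The probability that one exists is at most $\sum_{k>p}(e/8)^{2k}$.

Fix $q\in\{p,2p,4p,\dots\}$, and call $S$ *admissible* if $|S|\le q$ and $M(S)\le q^2$. By Part 1, every $S$ is admissible for some such $q\le2q(S)$.

Condition on $m_1,\dots,m_N$, which determines the admissible sets. Flipping the sign of a pair $(h_j,d(h_j))$ changes none of the quantities to be bounded. We may therefore use the pairs $(g_j,d(g_j))$, which are conditionally independent and satisfy Lemma D.2. In each union bound below, we multiply a conditional failure probability by an expected count from (5).

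**Rows of $H$ and single rows.** The usual net argument gives $\mathbb P(\|H_S\|>C\sqrt q)\le e^{-3q}$ for each admissible $S$. The expected number of admissible singletons is at most $q^2$. So all of them satisfy $\|d(h_j)\|^2\le C\varepsilon q$, except with probability $4q^2e^{-c\varepsilon^3q}$. The same count with $q=2p$ gives the first assertion of Part 3.

**Off-diagonal parts.** Let $(Y_j,Y_j')$ be either $(g_j,\Sigma g_j+d(g_j))$ or $(d(g_j),d(g_j))$. For unit $a,b\in\mathbb R^S$ and a uniformly random subset $J\subseteq S$,

$$Z:=\sum_{j\ne l}a_jb_lY_j^\top Y_l'=4\,\mathbb E_J\Big(\sum_{j\in J}a_jY_j\Big)^\top\Big(\sum_{l\in S\setminus J}b_lY_l'\Big).$$

For fixed $J$, the two factors $Y,Y'$ are independent, centered and $C$-subgaussian. With an independent standard Gaussian $\gamma\in\mathbb R^p$, for $|\lambda|\le c$,

$$\mathbb Ee^{\lambda Y^\top Y'}\le\mathbb Ee^{C\lambda^2\|Y\|^2}=\mathbb Ee^{\sqrt{2C}\lambda\gamma^\top Y}\le\mathbb Ee^{2C^2\lambda^2\|\gamma\|^2}\le e^{4C^2\lambda^2p}.$$

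Jensen's and Markov's inequalities give $\mathbb P(Z>C(\sqrt{p\tau}+\tau))\le e^{-\tau}$. For $|S|=k$, take $\tau=10\sqrt{kq}$, and use $\frac14$-nets of size $9^k$ for $a$ and $b$. By (5), except with probability $e^{-\sqrt{kq}}$, all admissible $k$-sets satisfy

$$\big\|\operatorname{off}\big((Y_j^\top Y'_l)_{j,l\in S}\big)\big\|\le Cq^{3/4}k^{1/4}.\tag{6}$$

This proves the rest of Part 3.

**Rows of $D$.** Let $L$ be large. Split a unit vector in $\mathbb R^S$ into its entries larger than $L/\sqrt q$ in absolute value and the remainder. The first piece is supported on an admissible set $T$ with $|T|\le q/L^2$. By (6) and the single-row bound, $\|D_T\|^2\le C(\varepsilon+L^{-1/2})q$.

The remainder lies in $B=\{a:\|a\|\le1,\ \|a\|_\infty\le L/\sqrt q\}$. For a unit $z$, put $\zeta_j=z^\top d(g_j)$. For $|s|\le L^2$, Lemma D.2 and Cauchy–Schwarz give

$$\mathbb Ee^{s\zeta_j}\le1+s^2\,\mathbb E\big[\zeta_j^2e^{L^2|\zeta_j|}\big]\le\exp(C_{K,L}\sqrt\varepsilon\,s^2).$$

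For $a\in B$ and small enough $\varepsilon$, the Chernoff bound with parameter $L\sqrt q$ yields

$$\mathbb P\Big(\sum_ja_j\zeta_j>10\sqrt q/L\Big)\le e^{-9q}.$$

Take a union bound over admissible $S$, a $\frac14$-net of $B$ of size at most $9^q$, and a $\frac12$-net of $\mathbb S^{p-1}$ of size at most $5^p$. Except with probability $e^{-3q}$,

$$\|D_S\|\le C\sqrt{(\varepsilon+L^{-1/2})q}+20\sqrt q/L+\tfrac14\|D_S\|.$$

Choosing $L$ and then $\varepsilon$ proves Part 2. The failure probabilities, summed over $k$ and $q$, total at most $C_{K,\delta}\,e^{-\sqrt p}$. ∎

**Lemma D.4 (Few wrong bits force a small angle).** *With probability at least $1-Ce^{-cp}$, every $w\ne0$ satisfies $N\angle(w,w^\star)\le C(|S(w)|+p)$. These constants are universal.*

*Proof.* Let $C_0$ be large, and consider $q=2^iC_0p\le N$ with $i\ge0$. The set $J=\{j:h_j^\top w^\star\le q/N\}$ has at least $q/2$ elements, except with probability $e^{-cq}$.

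The vectors $\Pi_{w^\star}h_j$ are standard Gaussian on $(w^\star)^\perp$ and independent of $J$. A standard Gaussian variable is below $-1$ with probability greater than $0.15$. By the VC inequality, except with probability $e^{-cq}$, every unit $z\perp w^\star$ has $h_j^\top z<-1$ for at least $|J|/8$ indices $j\in J$.

If $w=\cos\theta\,w^\star+\sin\theta\,z$ with $q/N\le\theta\le\pi$, each such index has $h_j^\top w<0$. For $\theta\le\pi/2$ this follows from $\theta\cos\theta\le\sin\theta$, and for larger $\theta$ it is immediate. Thus $|S(w)|\ge q/16$.

Take a union bound over $q$. For a given $w$, use the largest $q\le N\theta/\pi$. If there is none, then $N\theta\le\pi C_0p$. ∎

**Lemma D.5 (A comparison point).** *With probability at least $1-Ce^{-cp}$, there is $\bar u$ with $\|\bar u\|_*=1$ such that*

$$h_j^\top\bar u\ge c(m_j+r)\ \text{ for all }j,\qquad\|\bar u-u^\star\|_*\le\frac r4,\qquad\frac{\langle w_0,\bar u\rangle_*}{\|w_0\|_*}\ge2c_1r-C_1\varepsilon,$$

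*where $c_1\in(0,\frac18]$ and $C_1$ depend only on $K$.*

*Proof.* Let $\rho$ be a sufficiently small constant multiple of $r$. Let $T$ be the Euclidean orthogonal complement of $w^\star,w_0,\Sigma^{-1}w_0$. The restriction $\Gamma$ of $H$ to $T$ is standard Gaussian, and is independent of the numbers

$$b_j=1-h_j^\top w_0-h_j^\top w^\star/(2\rho).$$

We seek $z\in T$ with $\|z\|\le1$ and $\Gamma z\ge b$. By the minimax theorem, it exists if $\|\Gamma^\top s\|\ge b^\top s$ for every unit $s\ge0$.

Gordon's comparison theorem, in the form given in [14], states that for compact index sets, continuous $\psi$ and independent standard Gaussian vectors $\gamma,\xi$,

$$\mathbb P\big(\min_s\max_z\,[s^\top\Gamma z+\psi(s,z)]<0\big)\le2\,\mathbb P\big(\min_s\max_z\,[\|s\|\gamma^\top z+\|z\|\xi^\top s+\psi(s,z)]\le0\big).$$

Apply it conditionally on $b$, over unit $s\ge0$ and unit $z\in T$, with $\psi=-b^\top s$. The failure probability is at most $2\,\mathbb P(\|\gamma\|\le\|(b-\xi)_+\|)$.

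For $\rho\le\frac14$ we have $b_j-\xi_j\le1+\zeta_j-h_j^\top w^\star/(4\rho)$, where $\zeta_j$ is centered Gaussian with variance at most 2, independent of $h_j^\top w^\star$. Consequently

$$\mathbb Ee^{(b_j-\xi_j)_+^2/8}\le1+4\rho\,\mathbb E\big[|1+\zeta_j|e^{(1+\zeta_j)^2/8}\big]\le1+C\rho.$$

It follows that $\mathbb P(\|(b-\xi)_+\|^2>p/4)\le e^{-p/32+CN\rho}\le e^{-cp}$. Since $\dim T\ge p-3$, also $\mathbb P(\|\gamma\|^2\le p/4)\le Ce^{-cp}$.

Given $z$, set $\bar v=w^\star+\rho(w_0+z)$. Then

$$h_j^\top\bar v\ge\tfrac12h_j^\top w^\star+\rho,\qquad\|\bar v-w^\star\|\le2\rho,\qquad\langle w_0,\bar v\rangle_*\ge\rho/K-\varepsilon.$$

Take $\bar u=\bar v/\|\bar v\|_*$. ∎

**Lemma D.6 (Maximal inequality).** *Let $O$ be a square matrix indexed by $F$, whose principal $k\times k$ submatrices have norm at most $Ak^{1/4}$ for all $k$. Let $0=z_0\le z_1\le\dots\le z_L$ in $\mathbb R^F$, where consecutive vectors differ in one coordinate and $L\ge|F|$. Then*

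$$\Big(\sum_{j\in F}\max_l\,(Oz_l)_j^2\Big)^{1/2}\le CAL^{1/4}\|z_L\|.$$

*Proof.* Let $l_j$ attain the maximum for $j$. List the $L$ increments in order, and insert a marker for each $j$ after the first $l_j$ increments. Pad the list with blanks until its length is a power of two, at most $4L$.

For a dyadic interval $I$ of the list, let $z_I$ be the sum of the increments in its left half, and let $F_I$ be the set of markers in its right half. An increment and a later marker are separated in this way by exactly one $I$. Therefore

$$\big((Oz_{l_j})_j\big)_{j\in F}=\sum_i\sum_{|I|=2^i}(Oz_I)|_{F_I}.$$

For fixed $i$, the sets $F_I$ are disjoint, and each term involves at most $2^i$ indices. The $z_I$ are nonnegative with sum at most $z_L$, so $\sum_I\|z_I\|^2\le\|z_L\|^2$. The inner sum thus has norm at most $A2^{i/4}\|z_L\|$. Sum over $i$. ∎

### D.2 Main Proof of Theorem 2.1

We work on the events of Lemmas D.3–D.5, and the rest of the argument is deterministic. First choose a small $\kappa$ and a small $\alpha_0$, depending only on $K$. Given $\alpha\le\alpha_0$, take $\delta$ to be a sufficiently small multiple of $\kappa\alpha^2$, and take $\varepsilon\le\delta$ from Lemma D.3. The norms $\|\cdot\|$ and $\|\cdot\|_*$ are equivalent up to constants, and $\langle\Sigma h,v\rangle_*=h^\top v$.

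**Estimates at a Single Point.** For $w\ne0$, let $s$ be the indicator vector of $S=S(w)$, and put

$$u=w/\|w\|_*,\qquad f(w)=\langle u,\bar u\rangle_*,\qquad k=|S|,\qquad Q=k(k+p).$$

A subscript $t$ means evaluation at $w_t$. Lemmas D.4 and D.5 give

$$\|u-u^\star\|_*+\|u-\bar u\|_*\le C(k+p)/N.\tag{7}$$

For $j\in S$ we have $h_j^\top u\le0$, and so $m_j\le Ch_j^\top(u^\star-u)$. Summing and using Lemma D.3 gives $M(S)\le C\sqrt{k\,q(S)}\,(k+p)$. Since $k\le q(S)$ and $q(S)^2\le p^2+64M(S)$, we obtain

$$q(S)\le C(k+p),\qquad M(S)\le C\sqrt k\,(k+p)^{3/2}.\tag{8}$$

Together with Proposition 2.2 and Lemmas D.3 and D.5, this gives

$$\|H^\top s\|+\|V\|\le C\sqrt Q,\qquad\|V-\Sigma H^\top s\|\le C\delta\sqrt Q,\qquad s^\top H\bar u\ge\frac{cQ}N.\tag{9}$$

For the last bound, note that $s^\top H\bar u\ge c(M(S)+pk)/N$, and that $M(S)\ge k^2/64$ when $k>p$.

**Geometry of an Update.** Put $W_t=\alpha Q_t/N^2$. Every update is orthogonal to the current iterate, so

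$$1\le\|w_b\|^2\le1+C\alpha\sum_{t<b}W_t.\tag{10}$$

Call time $t$ *good* if $\|w_t\|\le2$ and $f_t\ge c_1r-C_1\varepsilon$. Expanding the projection and using $\|V_t\|\le CN$ gives

$$w_{t+1}=\theta_tw_t+\frac{c_0\alpha}{N\|w_t\|}V_t,\qquad|\theta_t-1|\le C\alpha\le\tfrac12.$$

At a good time, therefore, $w_{t+1}$ is a positive multiple of

$$u_t+\beta_tV_t,\qquad c\alpha/N\le\beta_t\le C\alpha/N.\tag{11}$$

If $\|u\|_*=1$ and $v=u+\Delta\ne0$, then $0\le\|v\|_*-1-\langle\Delta,u\rangle_*\le\frac12\|\Delta\|_*^2$. Writing $f=f(u)$, we deduce

$$\|v\|_*\big(f(v)-f\big)\ge\langle\Delta,\bar u-fu\rangle_*-\tfrac12f_+\|\Delta\|_*^2.\tag{12}$$

We also use $\|\bar u-fu\|_*\le\|\bar u-u\|_*$.

**Heavy Steps.** Call step $t$ *heavy* if $k_t\ge\kappa p$, and *light* otherwise. Let $t$ be good and heavy, and drop the subscript. We have

$$\langle V,\bar u-fu\rangle_*=s^\top H\bar u-f\,s^\top Hu+\langle V-\Sigma H^\top s,\ \bar u-fu\rangle_*.$$

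The term $-f\,s^\top Hu$ is nonnegative if $f\ge0$. If $f<0$, then $|f|\le C\delta$ and $\|\bar u-u\|_*\ge1$, so this term is at least $-C\delta\sqrt Q\,\|\bar u-u\|_*$. By (7) and (9), the whole expression is at least

$$\frac{cQ}N-C\delta\sqrt Q\,\frac{k+p}N\ge\Big(c-\frac{C\delta}{\sqrt\kappa}\Big)\frac QN.$$

Apply (12) with $\Delta=\beta V$. Here $\|\Delta\|_*^2\le C\alpha W_t$ and $\|v\|_*\le2$, so

$$f_{t+1}-f_t\ge cW_t.\tag{13}$$

**Runs of Light Steps.** Suppose that all times $a\le t<b$ are good and light, and that the count vector $\sigma=\sum_{a\le t<b}s_t$ has $\|\sigma\|^2\le4\kappa p$. We will prove

$$f_b-f_a\ge c\sum_{a\le t<b}W_t+c\alpha^2r^2\frac{\|\sigma\|^2}p-C\delta r^2.\tag{14}$$

Define

$$v_a=u_a,\qquad\gamma_t=\beta_t\|v_t\|_*,\qquad v_{t+1}=v_t+\gamma_tV_t,\qquad\mu_t=\sum_{a\le\tau<t}\gamma_\tau s_\tau.$$

By (11), $v_t$ is a positive multiple of $w_t$. Put $\mu=\mu_b$ and $\Delta=v_b-u_a$, and let $F$ be the support of $\sigma$. Since $\sigma$ has integer entries, $|F|\le\|\sigma\|_1\le4\kappa p$.

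We first show, by induction on the length of the run, that

$$M(F)\le p^2,\qquad\|\Delta\|_*\le\tfrac12.\tag{15}$$

The empty run is trivial. Assume (15) for all proper initial segments. Then $c\alpha/N\le\gamma_t\le C\alpha/N$ for $t<b$, and (8) gives $M(F)\le p^2+C\sqrt\kappa\,p^2\le2p^2$. Hence $\|H_F\|\le C\sqrt p$ and $\|D_F\|\le C\delta\sqrt p$, and Part 3 of Lemma D.3 applies to all subsets of $F$. Moreover,

$$\sum_t\gamma_t\|R(w_t)\|\le5\varepsilon\|\mu\|_1\le C\delta\sqrt p\,\|\mu\|.$$

It follows that

$$\|\Delta-\Sigma H^\top\mu\|_*\le C\delta\sqrt p\,\|\mu\|,\qquad\|\Delta\|_*\le C\sqrt p\,\|\mu\|\le C\alpha r.\tag{16}$$

This gives the second half of (15).

For $j\in F$, let

$$\xi_j=\max_{a\le t\le b}\big|h_j^\top(v_t-u_a)-p\,\mu_t(j)\big|.$$

Expand $h_j^\top(v_t-u_a)$ by Proposition 2.2. There are three contributions to $\|\xi\|$:

- The diagonal entries of $H_F(H_F\Sigma+D_F)^\top$ are within $(\frac1{10}+C\delta)p$ of $p$. They contribute at most $(\frac1{10}+C\delta)p\|\mu\|$.
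- The remainders contribute at most $\|H_F\|\sum_t\gamma_t\|R(w_t)\|\le C\delta p\|\mu\|$.
- The off-diagonal part contributes at most $C\kappa^{1/4}p\|\mu\|$. This is Lemma D.6 with $A=Cp^{3/4}$ and $L=\|\sigma\|_1$, after each step is split into one increment per wrong bit.

Our choice of $\kappa$ and $\delta$ therefore gives

$$\|\xi\|\le p\|\mu\|/8.\tag{17}$$

For $j\in F$, let $t<b$ be the last time in the run at which bit $j$ is wrong. Then $h_j^\top v_t\le0$ and $\mu_t(j)=\mu(j)-\gamma_t\ge0$. Since $h_j^\top u_a\le\xi_j-p\mu_t(j)$, we get both

$$h_j^\top u_a\le\xi_j\qquad\text{and}\qquad h_j^\top u_a\le\xi_j-p\mu(j)+C\alpha r.\tag{18}$$

The first inequality, with (7), (16) and (17), gives

$$M(F)\le CN\sum_{j\in F}h_j^\top u^\star\le CN\sqrt{|F|}\,\big(\|H_F\|\,\|u^\star-u_a\|+\|\xi\|\big)\le C\sqrt\kappa\,p^2\le p^2.$$

This closes the induction, and (16)–(18) hold for the whole run.

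We now estimate the progress. The second inequality in (18) and (17) give

$$-\mu^\top Hu_a\ge\tfrac78p\|\mu\|^2-C\alpha r\|\mu\|_1.$$

By (16), (17) and the definition of $\xi$ at $t=b$,

$$\|\Delta\|_*^2\le\mu^\top H\Delta+C\delta p\|\mu\|^2\le\tfrac54p\|\mu\|^2.$$

Also $f_a\ge c>0$. Indeed, (7) gives $\|u_a-\bar u\|_*\le C_2r$ for a constant $C_2$. If $C_2r\le1$, then $f_a\ge\frac12$. Otherwise goodness gives $f_a\ge c_1/C_2-C_1\varepsilon$.

Substituting these bounds and Lemma D.5 into (12),

$$\begin{aligned}\|v_b\|_*(f_b-f_a)&\ge\mu^\top H\bar u-f_a\,\mu^\top Hu_a-\tfrac12f_a\|\Delta\|_*^2-C\delta r^2\\&\ge(c-C\alpha)\,r\|\mu\|_1+\tfrac14f_a\,p\|\mu\|^2-C\delta r^2.\end{aligned}$$

Here $\mu\ge(c\alpha/N)\sigma$ entrywise, $Q_t\le2pk_t$, and $\frac12\le\|v_b\|_*\le\frac32$. This proves (14).

**Combining the Bounds.** Let all times in $[a,b)$ be good. Treat heavy steps singly. Cut each maximal stretch of light steps into runs from left to right, closing a run as soon as $\|\sigma\|^2\ge\kappa p$. Each light step has $\|s_t\|^2<\kappa p$, so every run has $\|\sigma\|^2\le4\kappa p$.

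In a closed run, the second term of (14) is at least $c\kappa\alpha^2r^2$ and absorbs the third. An unclosed run is either the final piece or is followed by a heavy step. That step has $W_t\ge\kappa\alpha r^2$, so half of its gain in (13) absorbs the loss. Therefore

$$f_b-f_a\ge c\sum_{a\le t<b}W_t-C\delta r^2.\tag{19}$$

By Lemma D.5, $f_0\ge2c_1r-C_1\varepsilon$. The same holds for the additional starting points in the theorem, since they have $f_0\ge\frac12-\frac r4\ge\frac14$. So time 0 is good.

Suppose that all times before $b$ are good. Then (19) with $a=0$ gives $f_b\ge c_1r-C_1\varepsilon$ and $\sum_{t<b}W_t\le C$. By (10), $\|w_b\|^2\le1+C\alpha\le4$. By induction, every time is good.

**Counting the Iterations.** Put $Z_t=\sum_{\tau\ge t}Q_\tau$. Let $b\to\infty$ in (19), and use $1-f_t=\frac12\|u_t-\bar u\|_*^2$ together with (7). For a constant $C_3\ge1$,

$$Z_t\le\frac C\alpha(k_t+p)^2\le\frac{C_3}\alpha(Q_t+p^2).$$

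Hence $Z_0\le CN^2/\alpha$ and

$$Z_{t+1}=Z_t-Q_t\le(1-\alpha/C_3)Z_t+p^2.$$

At $t_1=\lceil2C_3\alpha^{-1}\log\nu\rceil$, this gives $Z_{t_1}\le Cp^2/\alpha$. Since $Q_t\ge pk_t$,

$$\sum_{t\ge t_1}k_t\le Cp/\alpha.$$

The $k_t$ are nonnegative integers, so one of them vanishes by time $t_1+Cp/\alpha$. At that time the G-gradient is zero, and the iterate never moves again. ∎

## E Proof of Theorem 2.2

**Part 1.** Since $\dim U\le\ell$, spherical concentration shows that the projection of $w^\star$ onto $U$ has norm at most $C\sqrt{\ell/p}$, except with probability $e^{-\ell}$. Fix such a $w^\star$. By (1), a given bit of a given unit $w\in U$ is wrong with probability

$$\tfrac12-\tfrac1\pi\arcsin(w^\top w^\star)\ge\tfrac12-C\sqrt{\ell/p}.$$

The sets $\{g:\operatorname{sign}(g^\top w)\ne\operatorname{sign}(g^\top w^\star)\}$, for $w\in U$, form a class of VC dimension at most $\ell$. The VC inequality with $\tau=\ell$, together with $N\ge p$, completes the proof.

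**Part 2.** By conditioning on its internal randomness, we may assume that the estimator is deterministic. Each label takes at most $N+1$ values. For fixed $\mathcal G$, the estimator therefore has at most $(N+1)^n$ possible outputs.

The *cell* of a code is the set of unit vectors that produce it. By Lemma D.4, except with probability $Ce^{-cp}$, the cell of $w_b^\star$ lies in a cap of angular radius $C/\nu$. Its uniform measure is then at most $(C/\nu)^{p-1}$. For fixed $\mathcal G$, the cells that are this small and belong to possible outputs have total measure at most $(N+1)^n(C/\nu)^{p-1}$. Since $w^\star$ is uniform and independent of $\mathcal G$, the bound follows. ∎

## F Limitations

Theorem 2.1 covers one layer, full batches, a Gaussian embedding, and noiseless labels from a direction $w^\star$ independent of that embedding. The certificate in [1] allows arbitrary planted sign vectors, which we do not treat. Our constants are not optimized, and the required dispersion $\varepsilon$ depends on both $K$ and the normalized stepsize $\alpha$. Part 1 of Theorem 2.2 does not cover coordinatewise preconditioners such as Adam, whose iterates can leave $U$.
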